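\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\fl}{f{}l}
\newcommand*{\trans}{^{\top}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\ksp}{\kappa_{\rm sp}}
\newcommand*{\tx}{\widetilde{x}}
\newcommand*{\ty}{\widetilde{y}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}

\title{A short proof of the backward error bounds for block LU factorization with adaptive Ozaki updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast Ozaki scheme approximates a matrix product by a floating point sum of products of low-precision splits.
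Carson and Ma gave three rules for choosing the number of splits in the trailing updates of block LU factorization, and proved two normwise backward error bounds and one componentwise bound.
Their proofs rest on a componentwise estimate for the sum of the absolute values of all the splits.
We prove the three bounds without this estimate.
The telescoping identity that gives the truncation error also describes every partial sum of the accumulation, so it controls the rounding errors as well.
We use the same algorithms and the same model: rounding to nearest, exact split products, no overflow or underflow, and standard bounds for the other kernels.
The componentwise bound is obtained with smaller constants and with no lower restriction on the tolerance.

\medskip
\textbf{Keywords:} Ozaki scheme, block LU, backward error, recursive summation

\medskip
\textbf{AMS subject classifications (2020).} 65F05, 65G50
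\end{abstract}

\section{Introduction}
\label{sec:introduction}

Current accelerators multiply matrices much faster in low precision than in double precision.
The Ozaki scheme~\cite{Ozaki2012}, in the version of Mukunoki, Ozaki, Ogita, and Imamura~\cite{Ozaki2020}, uses this speed to emulate a double-precision product \(XY\).
It extracts \(d\) splits \(X^{(r)}\) and \(Y^{(s)}\) from each factor and adds \(N=d(d+1)/2\) of their products in the working precision.
Omitting the other products causes a truncation error, and adding the retained ones causes a summation error.

Carson and Ma~\cite{CM2026} showed how to choose \(d\) when the scheme performs the trailing updates of block LU factorization.
Their analysis leads to~\cite[Theorem~5]{CM2026}, which we regard as its main theorem.
For fixed dimensions and a fixed cap on \(d\), and barring overflow and underflow, their componentwise rule with a tolerance of the order of the unit roundoff \(u\) yields
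\[
    \abs{\hat L\hat U-A}\leq O(u)\abs{\hat L}\abs{\hat U},
\]
with an explicit constant.
Their Theorems~3 and~4 give the corresponding bounds for two normwise rules.

The delicate step is the summation error.
If the splits are cut out by bit masking, all splits of an entry have the same sign, and \(\sum_r\abs{X^{(r)}}\leq\abs{X}\) is immediate.
This is the splitting analyzed for integer arithmetic in~\cite{ADFMT2025,UOI2025}, and the resulting summation bound is used for Cholesky factorization in~\cite{KDG2026}.
The later LU analysis~\cite{CM2026b} concerns the Ozaki-II scheme, which has no such summation.
In the scheme considered here, splits are obtained by rounding to nearest and can cancel one another.
Carson and Ma therefore prove
\begin{equation} \label{eq:kappa}
    \sum_r\abs{X^{(r)}}\leq\ksp\abs{X},\qquad \ksp:=\frac{3+\theta}{1-\theta}>3,
\end{equation}
where \(\theta\leq1/2\) is the decay rate of the splitting.
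To do so they examine the unequal rounding intervals on the two sides of a power of two, locate the first nonzero split of each entry, and sum the later residuals.

Our proof does not need~\eqref{eq:kappa}.
The error of recursive summation is governed by the partial sums, and here these telescope.
Each is the sum of two terms bounded by \(2\abs{X}\abs{Y}\) and of some of the terms of the truncation error, which the selection rules already control.
The only relative information required about the splitting is that a residual never grows.
The same summation lemma, applied to the successive values of one entry in reverse order, then gives the backward error of the factorization.
This replaces the use of~\cite[Theorem~2]{CMS2026} and the recurrence for the trailing matrices in~\cite[Corollary~1]{CM2026}.
The argument does use the loop order specified in~\cite[Algorithm~2]{CM2026}, whereas~\eqref{eq:kappa} is indifferent to the order.

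The tools are known.
Bounds in terms of partial sums appear in~\cite[Section~4.2]{Higham2002} and~\cite{HI2022}, and the reversed recurrence follows the idea of~\cite[Lemma~8.2]{Higham2002}.
A single extraction step is analyzed in~\cite{ROO2008}.
The telescoping identity for the final sum goes back to~\cite{Ozaki2012} and is used in~\cite{CM2026,KDG2026}; our observation is that it should be applied to the intermediate sums too.
The selection rules, and the short estimates that convert them into bounds on the truncation errors, are those of~\cite{CM2026}.

Section~\ref{sec:scheme} fixes the model and recalls the scheme.
Section~\ref{sec:gemm} bounds the error of one product, and Section~\ref{sec:lu} proves the three LU bounds.
Section~\ref{sec:complements} recovers the remaining theorems of~\cite{CM2026}, which concern a single product.

Absolute values and inequalities between matrices are entrywise, \(\norm{\cdot}\) is the Euclidean norm, and \(e\) is a vector of ones.
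Colons denote index ranges, and subscripts on calligraphic letters count blocks.
We write \(\gamma_n=nu/(1-nu)\), with the usual understanding that \(nu<1\) wherever \(\gamma_n\) appears.
Thus
\begin{equation} \label{eq:gamma}
    (1+u)^n\leq1+\gamma_n\qquad\text{and}\qquad(1+u)^n<3.
\end{equation}

\section{The Ozaki matrix multiplication}
\label{sec:scheme}

\subsection{Arithmetic model}

Let \(\mathbb F\) be the binary floating point numbers of the working precision, and let \(\fl\) denote rounding to nearest.
Overflow and underflow are excluded throughout.
For real \(z\) we have~\cite[Theorems~2.2 and~2.3]{Higham2002}
\begin{equation} \label{eq:model}
    \fl(z)=(1+\delta)z,\qquad z=(1+\delta')\fl(z),\qquad\abs{\delta},\abs{\delta'}\leq u.
\end{equation}
We also use the classical Fast2Sum theorem of Dekker~\cite{Dekker1971}:
if \(\sigma,a\in\mathbb F\), \(\abs{a}\leq\abs{\sigma}\), and \(v=\fl(\sigma+a)\), then \(v-\sigma\) and \(\sigma+a-v\) belong to \(\mathbb F\).

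\subsection{Fast Ozaki scheme}

Let \(X\in\mathbb F^{m\times k}\) and \(Y\in\mathbb F^{k\times n}\), and let \(u_{\rm m}\geq u\) be the unit roundoff of the accumulator used for the split products.
Put
\[
    \beta=\left\lfloor\frac{\log_2(u_{\rm m}^{-1})-\log_2k}{2}\right\rfloor,\qquad
    \rho=\log_2(u^{-1})-\beta,\qquad\theta=2^{-\beta}.
\]
As in~\cite{CM2026}, we assume throughout that \(\beta\geq1\) and \(\rho\geq2\).

We denote by \(R_X^{(r)}\) the residual after \(r\) splits, so \(R_X^{(0)}=X\).
Given a nonzero row of \(R_X^{(r-1)}\), let \(\tau\) be the least power of two that bounds the moduli of its entries, and set \(\sigma=2^\rho\tau\).
Each entry \(a\) of this row produces the entries
\begin{equation} \label{eq:split}
    b=\fl\bigl(\fl(\sigma+a)-\sigma\bigr)\ \text{ of }X^{(r)},\qquad
    a'=\fl(a-b)\ \text{ of }R_X^{(r)}.
\end{equation}
A zero row produces zeros, and we give it the scale \(\tau=0\).
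The matrix \(Y\) is split by columns in the same way.
The vectors \(\tx\) and \(\ty\) collect the initial scales \(\tau\) of the rows of \(X\) and of the columns of \(Y\).

The product is formed by Algorithm~\ref{alg:ozaki}.
In the model of~\cite[Section~3]{CM2026}, which we adopt, scaling the splits, storing them in low precision, and multiplying them (or their absolute values) are exact.
We therefore write all splits in their original scale.

\begin{algorithm}[ht]
\caption{Fast Ozaki multiplication, as in~\cite[Algorithm~2]{CM2026}}
\label{alg:ozaki}
\begin{algorithmic}[1]
\STATE Form \(d\) splits of \(X\) and of \(Y\) by~\eqref{eq:split}, and set \(\hat C\leftarrow0\).
\FOR{\(r=1,\ldots,d\)}
    \FOR{\(s=1,\ldots,d+1-r\)}
        \STATE \(\hat C\leftarrow\fl\bigl(\hat C+X^{(r)}Y^{(s)}\bigr)\)
    \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Error bounds for Ozaki multiplication}
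\label{sec:gemm}

\subsection{Summation and splitting}

We begin with two elementary lemmas.

\begin{lemma} \label{lem:sum}
Let \(z_0=0\) and \(z_j=(1+\delta_j)(z_{j-1}+c_j)\) with \(\abs{\delta_j}\leq u\), for \(j=1,\ldots,N\).
If all partial sums \(S_j=c_1+\cdots+c_j\) satisfy \(\abs{S_j}\leq M\), then
\[
    \abs{z_N-S_N}\leq\bigl((1+u)^N-1\bigr)M.
\]
\end{lemma}

\begin{proof}
We have \(z_j-S_j=(1+\delta_j)(z_{j-1}-S_{j-1})+\delta_jS_j\).
Hence \(\abs{z_j-S_j}+M\), which equals \(M\) for \(j=0\), grows by a factor of at most \(1+u\) in each step.
\end{proof}

\begin{lemma} \label{lem:split}
For \(r\geq1\) we have \(X^{(r)}=R_X^{(r-1)}-R_X^{(r)}\) and
\begin{align}
    \abs{R_X^{(r)}}&\leq\abs{X}, & \abs{X^{(r)}}&\leq2\abs{X}, \label{eq:relative}\\
    \abs{R_X^{(r)}}&\leq\theta^r\tx e\trans, & \abs{X^{(r)}}&\leq\theta^{r-1}\tx e\trans. \label{eq:absolute}
\end{align}
The same holds for \(Y\), with \(e\ty\trans\) in place of \(\tx e\trans\).
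\end{lemma}

\begin{proof}
In~\eqref{eq:split}, let \(v=\fl(\sigma+a)\).
Dekker's theorem gives \(b=v-\sigma\) and \(a'=\sigma+a-v\).
So \(a=b+a'\), and \(\abs{a'}\) is the distance from \(\sigma+a\) to \(\mathbb F\).
This distance is at most \(\abs{a}\) because \(\sigma\in\mathbb F\), which proves~\eqref{eq:relative}.
It is also at most \(u\sigma=\theta\tau\), because the gaps of \(\mathbb F\) in \([0,2\sigma]\) are at most \(2u\sigma\).
As \(\theta\tau\) is a power of two, the next scale of the row is at most \(\theta\tau\).
Finally, \(\sigma\pm\tau=(2^\rho\pm1)\tau\in\mathbb F\) since \(\beta\geq1\), so monotonicity of rounding gives \(\abs{b}\leq\tau\).
Induction on \(r\) proves~\eqref{eq:absolute}.
\end{proof}

\subsection{Bound on the total error}

One identity now bounds both the truncation error and the summation error.

\begin{theorem} \label{thm:gemm}
Let \(\hat C\) be computed by Algorithm~\ref{alg:ozaki} under the assumptions of Section~\ref{sec:scheme}, and put
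\begin{equation} \label{eq:T}
    N=d(d+1)/2,\qquad T=k(d+1)\theta^d\,\tx\ty\trans.
\end{equation}
Then \(\abs{\sum_{r+s\leq d+1}X^{(r)}Y^{(s)}-XY}\leq T\) and
\begin{equation} \label{eq:gemm}
    \abs{\hat C-XY}\leq(1+u)^NT+4\gamma_N\abs{X}\abs{Y}.
\end{equation}
\end{theorem}

\begin{proof}
Let \(S_{r,s}\) be the exact sum of the products in Algorithm~\ref{alg:ozaki} up to and including \(X^{(r)}Y^{(s)}\).
The splits telescope by Lemma~\ref{lem:split}, so
\begin{equation} \label{eq:partial}
\begin{split}
    S_{r,s}
    &=\sum_{l<r}X^{(l)}\bigl(Y-R_Y^{(d+1-l)}\bigr)+X^{(r)}\bigl(Y-R_Y^{(s)}\bigr)\\
    &=\bigl(X-R_X^{(r)}\bigr)Y-X^{(r)}R_Y^{(s)}-\sum_{l<r}X^{(l)}R_Y^{(d+1-l)}.
\end{split}
\end{equation}
By~\eqref{eq:absolute}, each of the \(d+1\) matrices \(R_X^{(d)}Y\) and \(X^{(l)}R_Y^{(d+1-l)}\), \(1\leq l\leq d\), is bounded in modulus by \(T/(d+1)\).
For the last pair \((r,s)=(d,1)\), identity~\eqref{eq:partial} says that their sum is \(XY-S_{d,1}\).
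This proves the first assertion.

For any pair \((r,s)\), the first two terms in the second line of~\eqref{eq:partial} are each bounded by \(2\abs{X}\abs{Y}\), by~\eqref{eq:relative}.
Therefore
\[
    \abs{S_{r,s}}\leq4\abs{X}\abs{Y}+T.
\]
Lemma~\ref{lem:sum}, applied to each entry, gives
\(\abs{\hat C-S_{d,1}}\leq\bigl((1+u)^N-1\bigr)\bigl(4\abs{X}\abs{Y}+T\bigr)\).
Adding \(\abs{S_{d,1}-XY}\leq T\) yields~\eqref{eq:gemm}.
\end{proof}

\subsection{Normwise and componentwise bounds on \(T\)}

The selection rules of~\cite{CM2026} use two estimates of \(T\).
Since \(\tx_i\leq2\norm{X_{i,:}}\) and \(\ty_j\leq2\norm{Y_{:,j}}\), the first is
\begin{equation} \label{eq:T-norm}
    T_{ij}\leq4k(d+1)\theta^d\norm{X_{i,:}}\norm{Y_{:,j}}.
\end{equation}
For the second, let \(i\) and \(j\) range over the nonzero rows of \(X\) and the nonzero columns of \(Y\), and put \(f_{ih}=\abs{X_{ih}}/\tx_i\) and \(g_{hj}=\abs{Y_{hj}}/\ty_j\).
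Let \(\xi\) be either
\[
    \max\Bigl\{\sum_h\min_if_{ih}\min_jg_{hj},\ \min_i\sum_hf_{ih}+\min_j\sum_hg_{hj}-k\Bigr\}
    \quad\text{or}\quad
    \min_{i,j}\sum_{h\in I_{ij}}f_{ih}g_{hj},
\]
where the sets \(I_{ij}\subseteq\{1,\ldots,k\}\) are arbitrary.
This includes all three estimators of~\cite[Section~3.3]{CM2026}.
Numbers \(f,g\in[0,1]\) satisfy \(fg\geq0\) and \(fg\geq f+g-1\), so in every case \(\xi\leq\sum_hf_{ih}g_{hj}\).
Thus \(\xi\,\tx\ty\trans\leq\abs{X}\abs{Y}\), which holds trivially in zero rows and columns, and
\begin{equation} \label{eq:T-comp}
    \xi\,T\leq k(d+1)\theta^d\abs{X}\abs{Y}.
\end{equation}

\section{Backward error bounds for block LU}
\label{sec:lu}

Let \(A\) consist of \(q\times p\) blocks of order \(n_b\), where \(q\geq p\geq2\); for \(p=1\) there is no update to analyze.
We assume that Algorithm~\ref{alg:lu} runs to completion and that Section~\ref{sec:scheme} applies with \(k=n_b\).
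The computed factors are \(\hat L\) and \(\hat U\), and the backward error is \(\Delta=\hat L\hat U-A\).

\begin{algorithm}[ht]
\caption{Block LU factorization with Ozaki updates}
\label{alg:lu}
\begin{algorithmic}[1]
\FOR{\(l=1,\ldots,p-1\)}
    \STATE Factor the panel \(\Acal_{l:q,l}=\LL_{l:q,l}\,\UU_{l,l}\).
    \STATE Solve \(\LL_{l,l}\,\UU_{l,l+1:p}=\Acal_{l,l+1:p}\).
    \STATE With \(X=\LL_{l+1:q,l}\) and \(Y=\UU_{l,l+1:p}\), form \(\hat C\approx XY\) by Algorithm~\ref{alg:ozaki} with \(d_l\) splits, or by ordinary multiplication.
    \STATE \(\Acal_{l+1:q,l+1:p}\leftarrow\fl\bigl(\Acal_{l+1:q,l+1:p}-\hat C\bigr)\).
\ENDFOR
\STATE Factor the panel \(\Acal_{p:q,p}=\LL_{p:q,p}\,\UU_{p,p}\).
\end{algorithmic}
\end{algorithm}

As in~\cite{CM2026}, the working-precision kernels satisfy the standard bound
\begin{equation} \label{eq:kernel}
    \abs{B-VW}\leq\gamma_{n_b}\abs{V}\abs{W}.
\end{equation}
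Here \(B\) is a panel with computed factors \(V\) and \(W\), or the right-hand side of a triangular system with matrix \(V\) and computed solution \(W\), or the ordinary computed product of \(V\) and \(W\); see~\cite[Theorems~9.3 and~8.5, and Section~3.5]{Higham2002}.

For the rest of this section, fix a scalar position \((r,t)\) in block \((i,j)\), and let \(s=\min\{i,j\}\).
This position takes part in the updates \(1,\ldots,s-1\) and then in the panel factorization or triangular solve of step \(s\).
Put
\[
    x_l=\hat L_{r,(l-1)n_b+1:ln_b},\qquad y_l=\hat U_{(l-1)n_b+1:ln_b,t},\qquad w_l=\abs{x_l}\abs{y_l}.
\]
By triangularity,
\[
    (\hat L\hat U)_{rt}=\sum_{l\leq s}x_ly_l,\qquad w:=(\abs{\hat L}\abs{\hat U})_{rt}=\sum_{l\leq s}w_l.
\]
For \(l<s\), let \(T_l\) be the entry at this position of the matrix~\eqref{eq:T} for update \(l\), with \(T_l=0\) for an ordinary update.

\begin{lemma} \label{lem:lu}
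If \(d_l(d_l+1)/2\leq N\) for every Ozaki update, then
\begin{equation} \label{eq:lu}
    \abs{\Delta_{rt}}\leq(1+\gamma_{s-1})\Bigl(3\sum_{l<s}T_l+(4\gamma_N+\gamma_{n_b}+\gamma_{s-1})w\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The position holds the successive values \(a_0=A_{rt}\) and \(a_l=\fl(a_{l-1}-c_l)\) for \(1\leq l<s\), where \(c_l\) is the computed value of \(x_ly_l\).
Set \(c_s=a_{s-1}\).
Using~\eqref{eq:gemm} and~\eqref{eq:gamma} for the Ozaki updates, and~\eqref{eq:kernel} for the ordinary updates and for \(l=s\), we get
\[
    E:=\sum_{l\leq s}\abs{c_l-x_ly_l}\leq3\sum_{l<s}T_l+(4\gamma_N+\gamma_{n_b})w.
\]
The exact differences \(b_l=a_{l-1}-c_l\) satisfy \(b_s=0\) and, by the second relation in~\eqref{eq:model},
\[
    b_l=(1+\delta_l)a_l=(1+\delta_l)(b_{l+1}+c_{l+1}),\qquad\abs{\delta_l}\leq u,\qquad l=s-1,\ldots,1.
\]
This is the recurrence of Lemma~\ref{lem:sum} for the terms \(c_s,\ldots,c_2\), whose partial sums are at most \(w+E\) in modulus.
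It ends at \(b_1=A_{rt}-c_1\), so \(\abs{A_{rt}-\sum_{l\leq s}c_l}\leq\gamma_{s-1}(w+E)\).
Hence \(\abs{\Delta_{rt}}\leq E+\gamma_{s-1}(w+E)\), and~\eqref{eq:lu} follows.
\end{proof}

For each selection rule, it remains only to add up the \(T_l\).
We denote the tolerance by \(\varepsilon>0\).

\subsection{Normwise stability}

Both normwise rules use Algorithm~\ref{alg:ozaki} in every update, with the least positive integer \(d_l\) such that
\begin{equation} \label{eq:rule-norm}
    4n_b(d_l+1)\theta^{d_l}\alpha_l\leq\varepsilon/2.
\end{equation}
The \emph{fixed rule} has \(\alpha_l=1\) for all \(l\).
The \emph{adaptive rule} has \(\alpha_1=1\) and, for \(l>1\),
\[
    \alpha_l=\max_{r'>ln_b}\frac{\norm{\hat L_{r',(l-1)n_b+1:ln_b}}}{\norm{\hat L_{r',1:ln_b}}}\;
    \max_{t'>ln_b}\frac{\norm{\hat U_{(l-1)n_b+1:ln_b,t'}}}{\norm{\hat U_{1:ln_b,t'}}},
\]
where \(0/0\) is read as \(0\).
Since \(\theta<1\) and \(\alpha_l\leq1\), every \(d_l\) exists and \(d_l\leq d_1\).
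The next statement comprises~\cite[Theorems~3 and~4]{CM2026}.
From here on, \(\ksp\) denotes only the number defined in~\eqref{eq:kappa}.

\begin{theorem} \label{thm:norm}
Under the assumptions of this section, let \(N=d_1(d_1+1)/2\) and suppose that \(\gamma_N\ksp^2\leq\varepsilon/2\).
Then
\[
    \abs{\Delta_{rt}}\leq2(1+\gamma_{s-1})(\lambda\varepsilon+\gamma_{n_b}+\gamma_{s-1})\norm{\hat L_{r,:}}\norm{\hat U_{:,t}},
\]
with \(\lambda=1\) for the fixed rule and \(\lambda=s-1\) for the adaptive rule.
\end{theorem}

\begin{proof}
Let \(\nu=\norm{\hat L_{r,:}}\norm{\hat U_{:,t}}\), so that \(w\leq\nu\).
The case \(s=1\) follows from~\eqref{eq:kernel}, so let \(s\geq2\).
For the fixed rule,~\eqref{eq:T-norm} and~\eqref{eq:rule-norm} give \(T_l\leq\varepsilon\norm{x_l}\norm{y_l}/2\), and \(\sum_l\norm{x_l}\norm{y_l}\leq\nu\) by the Cauchy--Schwarz inequality.
For the adaptive rule they give \(T_l\leq\varepsilon\nu/2\), because \(\norm{x_l}\norm{y_l}\leq\alpha_l\nu\).
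In both cases \(\sum_{l<s}T_l\leq\lambda\varepsilon\nu/2\).
Insert this and \(4\gamma_N\leq\lambda\varepsilon/2\) into~\eqref{eq:lu}.
\end{proof}

\subsection{Componentwise stability}

The \emph{componentwise rule} maintains a matrix \(\hat G\), which starts at zero.
After each update, the trailing part of \(\hat G\) is increased, in the working precision, by \(\abs{X^{(1)}}\abs{Y^{(1)}}\) if the update used Algorithm~\ref{alg:ozaki}, and by \(\abs{\hat C}\) otherwise.
Update \(l\) uses the least positive integer \(d_l\leq d_{\max}\) such that
\begin{equation} \label{eq:rule-comp}
\begin{aligned}
    n_b(d_l+1)\theta^{d_l}&\leq\varepsilon\xi/2 &&\text{if }l=1,\\
    n_b(d_l+1)\theta^{d_l}\,\tx\ty\trans&\leq\varepsilon\hat G\ \text{ on the trailing part} &&\text{if }l>1.
\end{aligned}
\end{equation}
Here \(\xi\), \(\tx\), and \(\ty\) belong to the current \(X\) and \(Y\).
If there is no such \(d_l\), the update uses ordinary multiplication.

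\begin{theorem} \label{thm:comp}
Under the assumptions of this section, let the componentwise rule be used with any \(\varepsilon>0\).
Put \(N=d_{\max}(d_{\max}+1)/2\) and \(\mu=\max\{s-2,0\}(1+\gamma_{p-2})\).
Then
\begin{equation} \label{eq:comp}
    \abs{\Delta_{rt}}\leq(1+\gamma_{s-1})
    \Bigl(\tfrac32\varepsilon+4\gamma_N+\gamma_{n_b}+\gamma_{s-1}+12\mu\varepsilon\Bigr)(\abs{\hat L}\abs{\hat U})_{rt}.
\end{equation}
In particular,
\begin{equation} \label{eq:comp-CM}
\begin{split}
    \abs{\Delta_{rt}}\leq2(1+\gamma_{s-1})
    \Bigl(&\varepsilon+\gamma_N\ksp^2+2\gamma_{n_b}+\gamma_{s-1}\\
    &+\mu\varepsilon\max\{\ksp^2,1+\gamma_{n_b}\}\Bigr)(\abs{\hat L}\abs{\hat U})_{rt}.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Update \(l\) contributes at most \(4w_l\) to \(\hat G_{rt}\).
For an Ozaki update this follows from~\eqref{eq:relative}.
For an ordinary update it follows from~\eqref{eq:kernel}, since \(\beta\geq1\) implies \(n_bu\leq1/4\) and hence \(1+\gamma_{n_b}\leq4/3\).
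The contributions are nonnegative and are added with at most \(p-2\) roundings, so \(\hat G_{rt}\leq4(1+\gamma_{p-2})w\) at all times.
Now~\eqref{eq:T-comp} and~\eqref{eq:rule-comp} give
\[
    T_1\leq\varepsilon w/2\quad(s>1),\qquad T_l\leq4\varepsilon(1+\gamma_{p-2})w\quad(1<l<s).
\]
Thus \(\sum_{l<s}T_l\leq(\tfrac12+4\mu)\varepsilon w\), and Lemma~\ref{lem:lu} proves~\eqref{eq:comp}.
Since \(\ksp^2>9\), comparing term by term gives~\eqref{eq:comp-CM}.
\end{proof}

Restricted to the blocks on and below the diagonal,~\eqref{eq:comp-CM} is the bound of~\cite[Theorem~5]{CM2026}.
The hypothesis \(\gamma_N\ksp^2\leq\varepsilon/2\) made there has not been used.
For fixed \(p\), \(n_b\), and \(d_{\max}\), and for \(\varepsilon=O(u)\), we obtain \(\abs{\Delta}\leq O(u)\abs{\hat L}\abs{\hat U}\) on the whole matrix.

\section{Further remarks}
\label{sec:complements}

Nothing in this section is used in the preceding proofs.

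\begin{remark} \label{rem:gemm}
Both~\eqref{eq:T-norm} and, for \(\xi>0\),~\eqref{eq:T-comp} have the form \(T\leq\eta B\) with \(\abs{X}\abs{Y}\leq B\).
In the first case \(\eta=4k(d+1)\theta^d\) and \(B_{ij}=\norm{X_{i,:}}\norm{Y_{:,j}}\).
In the second, \(\eta=k(d+1)\theta^d/\xi\) and \(B=\abs{X}\abs{Y}\).
Theorems~1 and~2 of~\cite{CM2026} bound the truncation error by \(\eta B\) and the total error by \((\eta+\gamma_N\ksp^2)B\).
Our Theorem~\ref{thm:gemm} gives the former, and it bounds the total error by \((\eta+\gamma_N(4+\eta))B\).
This implies the latter whenever \(\eta\leq5\).
\end{remark}

\begin{remark} \label{rem:degenerate}
Two parameter ranges, in which the bounds promise no accuracy, can also be covered.
One is \(\eta>5\) in Remark~\ref{rem:gemm}.
The other is \(Nu\geq1\), which is meaningful if \(\gamma_n\) is redefined throughout as \((1-u)^{-n}-1\), following~\cite{CMS2026}; the hypothesis \(\gamma_N\ksp^2\leq\varepsilon/2\) then forces \(\varepsilon>30\).
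Under that definition our proofs are unchanged, except that the inequality \((1+u)^N<3\) may fail in this range.

A crude form of the argument for~\eqref{eq:kappa} in~\cite{CM2026} settles both ranges.
In~\eqref{eq:split}, \(b\) is a multiple of \(u\sigma=\theta\tau\), and the later splits of the same entry have moduli at most \(\theta\tau,\theta^2\tau,\ldots\).
If \(b\neq0\), these moduli add up to at most \(\abs{b}/(1-\theta)\).
Taking the first nonzero split and using~\eqref{eq:relative}, we get \(\sum_r\abs{X^{(r)}}\leq4\abs{X}/(1-\theta)\).
The first line of~\eqref{eq:partial} then gives \(\abs{S_{r,s}}\leq8\abs{X}\abs{Y}/(1-\theta)\leq\ksp^2\abs{X}\abs{Y}\), so by Lemma~\ref{lem:sum}
\[
    \abs{\hat C-XY}\leq T+\gamma_N\ksp^2\abs{X}\abs{Y}.
\]
This proves the bounds of~\cite{CM2026} in Remark~\ref{rem:gemm} for every \(\eta\).
It also gives~\eqref{eq:lu} for every \(N\), with \(1\) and \(\ksp^2\) in place of \(3\) and \(4\), from which Theorem~\ref{thm:norm} and~\eqref{eq:comp-CM} follow as before.
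\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have derived the three backward error bounds of Carson and Ma for block LU factorization from the identity~\eqref{eq:partial} and a single lemma on recursive summation.
In the prescribed loop order, each partial sum of the Ozaki accumulation is bounded by \(4\abs{X}\abs{Y}\) plus the truncation bound, so cancellation among the splits needs no separate analysis.
A selection rule enters only through the sum \(\sum_lT_l\) in Lemma~\ref{lem:lu}, and any other rule for Algorithm~\ref{alg:lu} can be analyzed by bounding that sum.

\end{document}
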